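\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[comma,numbers,square,sort&compress]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\begin{document}

\title{\bfseries Quasi-synchronization Time of Hegselmann-Krause Dynamics beyond the Critical Noise Strength}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $T$ be the first time at which $n$ noisy Hegselmann-Krause agents in dimension $d$ all lie within the confidence threshold $\epsilon$ of each other. For noise of amplitude at most $\epsilon/2$, Su, Jiang, Yu and Chen found that the critical dimension for the finiteness of $T$ in unbounded space is two, whatever the value of $n$. We show that their amplitude bound cannot be raised, and determine what happens above it. Fix $n$, and let the noise be i.i.d.\ with zero mean, all moments finite, nonsingular covariance and support of diameter greater than $\epsilon$. In unbounded space the population then dissolves: almost surely, every connected group eventually has at most three agents on the line, two in the plane and one in higher dimensions. If $(n-1)d\geq3$, then $\PP\{T<\infty\}=O(R^{2-(n-1)d})$ from initial diameter $R\epsilon$. Under the same condition, for noise proportional to $\epsilon$ with uncorrelated coordinates, the worst-case mean of $T$ in the cube is at least of order $\epsilon^{-(n-1)d}$ as $\epsilon\to0$. When the support of the noise has nonempty interior, both orders are exact, and in unbounded space $T$ is almost surely finite from every initial state if and only if $(n-1)d\leq2$.
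\end{abstract}

\section{Introduction}\label{Section:introduction}

In the Hegselmann-Krause (HK) model of opinion dynamics \cite{HK2002}, each agent repeatedly moves to the average of the opinions that lie within a confidence threshold $\epsilon$ of its own. Without noise the population often splits into groups that never interact again.

Simulations suggested that noise can remove this fragmentation \cite{Mas2010,Pineda2013}. Su, Chen and Hong \cite{Su2017} proved this on an interval for noise of amplitude $\delta\leq\epsilon/2$: after a finite time all agents are mutual neighbors and remain so, a state called quasi-synchronization. Su, Guo, Chen and Chen \cite{Su2019} obtained the same conclusion on the whole line. Recently, Su, Jiang, Yu and Chen \cite{Su2025} studied the first time $T$ at which all agents are mutual neighbors in dimension $d$, again for $\delta\leq\epsilon/2$. They found that $T$ is integrable in a cube. In unbounded space they found it to be almost surely (a.s.) finite for $d=1,2$, but not in general for $d\geq3$. The number $n$ of agents plays no part in this classification.

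Less is known for stronger noise. On the line, quasi-synchronization cannot last forever once the support of the noise has diameter greater than $\epsilon$ \cite{Su2019}. This says nothing about $T$, since a group that breaks may form again. Indeed, on an interval the opinions can return to near consensus infinitely often \cite{Chen2020}. Moreover, a noise that only just exceeds the threshold breaks a large group very rarely, and on the line a lost agent tends to come back. One might therefore hope that the results of \cite{Su2025} on $T$ extend beyond $\epsilon/2$, and in particular to Gaussian noise of small variance.

This paper shows that the classification in unbounded space admits no such extension. Above the threshold, and under the moment and nondegeneracy assumptions of Section \ref{Section:model}, the relevant dimension is
\[
D=(n-1)d .
\]
For example, take noise uniform on $[-\delta,\delta]$ and $n\geq4$ agents on the line with initial diameter $R\epsilon$, $R>1$. The probability that they ever become mutual neighbors is $1$ for $\delta\leq\epsilon/2$. For every $\delta>\epsilon/2$ it is less than $1$ and of exact order $R^{3-n}$. In the latter case there is even a last time at which any four agents are connected. In the cube, for $D\geq3$ and noise uniform on a ball with $\delta/\epsilon>1/2$ fixed, the worst-case mean of $T$ has exact order $\epsilon^{-D}$. This is the order of the number of trials needed for $n$ independent uniform points to fall within $\epsilon$ of each other by chance. Throughout, $n$ is fixed and the constants may depend on it.

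These results follow from a pathwise approximation: each agent stays close to the random walk formed by its own noises. For the diffusion versions of the model in \cite{Wang2017,Garnier2017}, which are reversible, one could compare Dirichlet forms instead. The discrete model is not reversible and does not conserve the mean opinion. On the line, the agents may also interact about $\sqrt t$ times up to time $t$, so the total length of the averaging moves is as large as the spread of the population. We show that moves made by isolated pairs cancel, and that moves made by larger groups are rare.

Several tools are borrowed. Steering the system by a noise protocol is the method of \cite{Su2017,Su2019}. Radial test functions go back to Lamperti \cite{Lamperti1960}, and drift conditions over state-dependent periods are treated in \cite{Meyn1994}. Our induction over agents and walls is in the spirit of the boundary property of reflected Brownian motion \cite{Reiman1988}. An approximation by independent walks with error about $t^{1/4}$ is known for the stirring process \cite{DeMasi1991}.

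Section \ref{Section:model} gives the model and the assumptions. Section \ref{Section:results} states and proves the results, first in bounded and then in unbounded space. Section \ref{Section:conclusions} discusses their scope.

\section{Model and preliminaries}\label{Section:model}

Let $\V=\{1,\ldots,n\}$, $n\geq2$, and let $x_i(t)=(x_i^1(t),\ldots,x_i^d(t))$ be the state of agent $i$ at time $t$. With $\|\cdot\|$ the Euclidean norm, put
\[
\mathcal N_i(t)=\{j\in\V:\|x_j(t)-x_i(t)\|\leq\epsilon\},\qquad
\tilde x_i(t)=\frac1{|\mathcal N_i(t)|}\sum_{j\in\mathcal N_i(t)}x_j(t).
\]
As in \cite{Su2025}, the bounded and the unbounded models are
\begin{align}
x_i(t+1)&=\big(\tilde x_i(t)+\xi_i(t+1)\big)_{[-1,1]},\label{Model:bounded}\\
x_i(t+1)&=\tilde x_i(t)+\xi_i(t+1),\label{Model:unbounded}
\end{align}
where $(\cdot)_{[-1,1]}$ truncates each coordinate to $[-1,1]$. The neighbor relation defines a graph on $\V$, and a \emph{component} means a connected component of this graph.

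We write $\xi_i(t)=\epsilon\zeta_i(t)$, where the $\zeta_i(t)$ are independent copies of a random vector $\zeta$, and use the following assumptions.
\begin{itemize}
\item[(A1)] $\E\,\zeta=0$, all moments of $\|\zeta\|$ are finite, and the covariance matrix of $\zeta$ is $\mathrm{diag}(\sigma_1^2,\ldots,\sigma_d^2)$ with all $\sigma_a>0$.
\item[(A2)] The support of $\zeta$ contains two points at distance greater than $1$.
\item[(A3)] The support of $\zeta$ has nonempty interior.
\end{itemize}
The model (\ref{Model:unbounded}) is invariant under rotations, so for it (A1) covers every nonsingular covariance. For symmetric noise, (A2) is exactly the failure of the condition $\|\xi_i(t)\|\leq\epsilon/2$ a.s. All three assumptions hold for isotropic Gaussian noise of any positive variance, and for noise uniform on a centered ball of any radius $\delta>\epsilon/2$.

\begin{defn}
For $S\subset\V$ let $d_S(t)=\max_{i,j\in S}\|x_i(t)-x_j(t)\|$. The first and the permanent quasi-synchronization times are
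\[
T=\inf\{t\geq0:d_\V(t)\leq\epsilon\},\qquad
T'=\inf\{t\geq0:d_\V(s)\leq\epsilon\text{ for all }s\geq t\}.
\]
\end{defn}

The next proposition is recalled for comparison and is not used in the proofs.

\begin{prop}[\cite{Su2017,Su2019,Su2025}]
If $\|\xi_i(t)\|\leq\epsilon/2$ a.s., then $T=T'$ a.s. If $d=1$ and (A2) holds, then $T'=\infty$ a.s.\ for the model (\ref{Model:unbounded}).
\end{prop}

We write $\mathcal F_t$ for the $\sigma$-algebra generated by the noises up to time $t$. The symbols $\PP_x$ and $\E_x$ refer to the initial state $x$, and $\|Y\|_q=(\E|Y|^q)^{1/q}$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $n$, $d$, the law of $\zeta$ and fixed exponents such as $q,\eta,\theta$. They never depend on the initial state, on time or on the size of the cube.

\section{Main Results}\label{Section:results}

Since $T\leq T'$, every lower bound for $T$ below also applies to $T'$.

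\subsection{Case of bounded space}

\begin{thm}\label{Thm:bounded}
Consider the model (\ref{Model:bounded}) under (A1) and (A2), with $D=(n-1)d\geq3$. There are positive constants $c,R_0,\epsilon_0$, depending only on $n$, $d$ and the law of $\zeta$, such that for $\epsilon\leq\epsilon_0$,
\[
\E\,T\geq c\,\epsilon^{-D}\qquad\text{whenever }d_\V(0)\geq R_0\epsilon .
\]
If (A3) also holds, then $\E\,T\leq C\epsilon^{-D}$ for all $\epsilon\leq\epsilon_0$ and all initial states.
\end{thm}

Thus $T$ remains integrable for the usual noise laws, but its mean is a power of $1/\epsilon$ whose exponent grows with both the population and the dimension.

The proof uses a family of spaces that also contains $\R^d$. Assume (A1) and (A2) from now on. Divide all states by $\epsilon$, so that the confidence threshold is $1$ and the cube is $[-L,L]^d$ with $L=1/\epsilon\geq1$. Consider
\begin{equation}\label{Model:general}
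x_i(t+1)=\pi\big(\tilde x_i(t)+\zeta_i(t+1)\big),
\end{equation}
where $\pi$ is the coordinatewise truncation onto either this cube or a cone
\[
\mathcal C_w=[0,\infty)^w\times\R^{d-w},\qquad 0\leq w\leq d.
\]
The facets of the space are called \emph{walls}. We allow $n=1$ here.

With $\bar x=\frac1n\sum_ix_i$, define on $\R^{n\times d}$
\[
r_w(x)^2=\sum_{a\leq w}\sum_{i}\frac{(x_i^a)^2}{\sigma_a^2}+\sum_{a>w}\sum_i\frac{(x_i^a-\bar x^a)^2}{\sigma_a^2},
\qquad
\mathcal L=\frac12\sum_{i,a}\sigma_a^2\frac{\partial^2}{\partial(x_i^a)^2}.
\]
We abbreviate $r=r_0$. Since
\begin{equation}\label{Equa:rpairs}
r(x)^2=\frac1n\sum_{i<j}\sum_a\frac{(x_i^a-x_j^a)^2}{\sigma_a^2},
\end{equation}
we have $c\,d_\V(t)\leq r(x(t))\leq Cd_\V(t)$. In the variables $x_i^a/\sigma_a$, the function $r_w$ is the norm of an orthogonal projection of rank $D+w$. Hence, for smooth $\phi$ and $r_w>0$,
\begin{equation}\label{Equa:radial}
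\mathcal L[\phi(r_w)]=\frac12\Big(\phi''(r_w)+\frac{D+w-1}{r_w}\phi'(r_w)\Big).
\end{equation}

The first lemma supplies the noise protocols. Its proof is the only place where (A2) and (A3) are used directly.

\begin{lem}\label{Lem:protocol}
Let $n\geq2$.
\begin{itemize}
\item[(i)] For each $K$ there is $p>0$ such that, in $\R^d$ and from any initial state, $\PP\{d_\V(t)>t\text{ for }1\leq t\leq K\}\geq p$.
\item[(ii)] For each $R$, the mean of $\inf\{t:r_w(x(t))>R\}$ in $\mathcal C_w$ is bounded uniformly in the initial state.
\item[(iii)] Assume (A3). For each $R\geq1$ there are $K$ and $p>0$, the same for all the spaces, such that $d_\V(0)\leq R$ implies
\[
\PP\{d_\V(t)\leq2R\text{ for }t\leq K,\ d_\V(K)\leq1\}\geq p.
\]
\end{itemize}
\end{lem}

\begin{proof}
(i) Choose support points $y,y'$ and $b>0$ with $\|y-y'\|-2b>1$, and let $v=(y-y')/\|y-y'\|$. Let $i$ maximize $\langle v,\tilde x_i(0)\rangle$. Suppose that for $K$ steps the noise of $i$ is within $b$ of $y$ and all other noises are within $b$ of $y'$. This event has a positive probability that does not depend on the state. The gap $\min_{j\neq i}\langle v,x_i(t)-x_j(t)\rangle$ exceeds $1$ at $t=1$. While it exceeds $1$, agent $i$ is isolated and the others average among themselves, so averaging does not reduce it. Each further noise step increases it by more than $1$.

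(ii) It suffices to exceed $R$ within a fixed number of steps with probability bounded below. For $w=0$ use (i). For $w\geq1$ choose $b>0$ with $\PP\{\zeta^1\geq b\}>0$. If all agents receive such noises, $\min_ix_i^1$ increases by at least $b$ at each step.

(iii) Let the support contain the closed ball with center $z$ and radius $2b$, where $b\leq1/2$. By compactness, $\PP\{\|\zeta-y\|<b\}$ is bounded below over $y$ in this ball. Suppose all agents lie within $\rho$ of a point $o$. Then so do all $\tilde x_i$. Let $v_i$ point from $\tilde x_i$ to $o$ and have length $\min\{2b,\|o-\tilde x_i\|\}$. If the noise of each $i$ is within $b$ of $z+v_i$, the new states lie within $\max\{\rho-b,b\}$ of $\pi(o+z)$, because $\pi$ is $1$-Lipschitz. Start with $\rho=R$ and repeat $\lceil R/b\rceil$ times.
\end{proof}

We compare (\ref{Model:general}) with the \emph{free system}, which has the same noises and no averaging:
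\[
X_i(0)=x_i(0),\qquad X_i(t+1)=\pi\big(X_i(t)+\zeta_i(t+1)\big).
\]
Put
\[
\mathcal E(t)=\max_{s\leq t}\|x(s)-X(s)\|,\qquad \mathcal W(t)=\max_{s\leq t}\|X(s)-X(0)\|.
\]
For $k=2,3$, let $M_k(t)$ be the number of times $s\in\{0,\ldots,t-1\}$ at which some component has at least $k$ agents. Let $\mu_k(t)=\sup_x\E_xM_k(t)$.

\begin{lem}\label{Lem:compare}
For every integer $q\geq2$ and all $t\geq1$,
\[
\mathcal E(t)\leq Ct,\qquad \|\mathcal W(t)\|_q\leq C\sqrt t,\qquad
\|\mathcal E(t)\|_q\leq C\big(1+\sqrt{\mu_2(t)}+\mu_3(t)\big).
\]
\end{lem}

\begin{proof}
Consider two scalar sequences with $y(0)=y'(0)$ and
\[
y(s+1)=\pi(y(s)+z_s+v_s),\qquad y'(s+1)=\pi(y'(s)+z_s),
\]
where $\pi$ is the truncation onto an interval. Their difference $e$ satisfies $e(s+1)=\lambda_s(e(s)+v_s)$ with $\lambda_s\in[0,1]$. By induction, $e(t)$ lies in the convex hull of the sums $\sum_{s\leq u<t}v_u$, $0\leq s\leq t$. Therefore
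\begin{equation}\label{Equa:lipschitz}
|e(t)|\leq2\max_{s\leq t}\Big|\sum_{u<s}v_u\Big|.
\end{equation}
Taking $z_s=0$ and $v_s=\zeta_i^a(s+1)$ gives the bound on $\mathcal W$, by the usual moment bound for the maximum of a centered random walk. Taking $z_s=\zeta_i^a(s+1)$ and $v_s=\tilde x_i^a(s)-x_i^a(s)$ gives
\[
\mathcal E(t)\leq C\max_i\max_{s\leq t}\Big\|\sum_{u<s}\big(\tilde x_i(u)-x_i(u)\big)\Big\|.
\]
Each summand has norm at most $1$, so $\mathcal E(t)\leq Ct$. A summand vanishes when $i$ is isolated. The times at which the component of $i$ has three or more agents contribute at most $M_3(t)$.

It remains to treat, for each $j\neq i$, the successive times $s_1<s_2<\cdots$ at which $\{i,j\}$ is a component. Their contributions are
\[
Y_l=\tfrac12\big(x_j(s_l)-x_i(s_l)\big)\mathbf 1_{\{s_l<t\}}.
\]
On $\{s_l<t\}$ we have $\tilde x_i(s_l)=\tilde x_j(s_l)$. The update rule treats all labels alike and the noises are i.i.d. Hence the conditional law of $(x(s))_{s>s_l}$ is invariant under exchanging $i$ and $j$. This exchange preserves $s_{l+1}$ and changes the sign of $Y_{l+1}$. So $\E[Y_{l+1}\mid\mathcal F_{s_l\wedge t}]=0$ for $l\geq1$. Since $\sum_l\|Y_l\|^2\leq M_2(t)$, Burkholder's square function inequality \cite{Burkholder1973} gives
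\[
\Big\|\max_l\|Y_1+\cdots+Y_l\|\Big\|_q\leq1+C\|M_2(t)\|_q^{1/2}.
\]

Finally we use Khas'minskii's argument \cite{Khasminskii1959}. Write $M_k(t)=\sum_{s<t}I_s$, where $I_s$ is an indicator depending on $x(s)$. The Markov property, applied from the last index to the first, gives
\[
\E\,M_k(t)^q\leq q!\sum_{u_1\leq\cdots\leq u_q<t}\E\,I_{u_1}\cdots I_{u_q}\leq q!\,\mu_k(t)^q.\qedhere
\]
\end{proof}

Call $f\in C^3(\R^{n\times d})$ \emph{admissible} if $\partial f/\partial x_i^a=0$ whenever $x_i$ lies on a wall orthogonal to the $a$th axis. Let $[f]_k$ be the supremum of the absolute values of its partial derivatives of order $k$.

\begin{lem}\label{Lem:drift}
Let $0<\theta\leq1/5$, $\rho\geq1$ and $m=\lfloor\rho^{2-\theta}\rfloor$. In the cube assume $m\leq L^2$. Let $f$ be admissible with $[f]_k\leq H\rho^{-k}$ for $k=1,2,3$. If $\E_x\mathcal E(m)\leq C_1m^{1/3}$, then
\[
\big|\E_xf(x(m))-f(x)-m\mathcal Lf(x)\big|\leq C(1+C_1)H\rho^{-3\theta/2}.
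\]
\end{lem}

\begin{proof}
Replacing $x(m)$ by $X(m)$ costs at most $CH\rho^{-1}\E_x\mathcal E(m)\leq CC_1H\rho^{-1/3}$.

Let $Z(s)=X(s)+\zeta(s+1)$, so that $X(s+1)$ is the truncation of $Z(s)$. By Taylor's formula and (A1),
\[
\E[f(Z(s))-f(X(s))\mid\mathcal F_s]=\mathcal Lf(x)+O\big(H\rho^{-3}(1+\|X(s)-x\|)\big).
\]
By Lemma \ref{Lem:compare}, the expected sum of these errors over $s<m$ is at most $CH\rho^{-3}m^{3/2}\leq CH\rho^{-3\theta/2}$.

Next we bound the effect of truncation. By admissibility, $\nabla f(X(s+1))$ is orthogonal to $Z(s)-X(s+1)$. Thus
\[
|f(Z(s))-f(X(s+1))|\leq CH\rho^{-2}\|Z(s)-X(s+1)\|^2.
\]
Fix an agent and a wall, orthogonal to the $a$th axis. Let $b_s\geq0$ be the amount truncated at this wall at step $s$. Apply $g(z)=(\max\{\sqrt m-z,0\})^2$ to the signed distance $z$ of the free agent from the wall, positive inside. A noise step increases the mean of $g$ by at most $\sigma_a^2$. Truncation at this wall decreases $g$ by at least $2\sqrt m\,b_s$. Truncation at an opposite wall leaves $g$ unchanged, since $2L\geq\sqrt m$. As $0\leq g\leq m$ inside the space, $\E\sum_{s<m}b_s\leq C\sqrt m$. Also $b_s$ is at most the norm of the noise, so
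\[
\E\sum_{s<m}b_s^2\leq\Big(\E\sum_{s<m}b_s\Big)^{1/2}\Big(\E\sum_{s<m}b_s^3\Big)^{1/2}\leq Cm^{3/4}.
\]
Truncation therefore costs at most $CH\rho^{-2}m^{3/4}\leq CH\rho^{-1/2}$. Since $3\theta/2<1/3$, the lemma follows.
\end{proof}

The next proposition is the main estimate. Let $\gamma_2=1/2$ if $d=1$ and $\gamma_2=0$ if $d\geq2$, and let $\gamma_3=0$.

\begin{prop}\label{Prop:count}
In every cone $\mathcal C_w$, for all $n\geq1$, $\eta>0$, $q\geq2$ and $t\geq1$,
\[
\mu_k(t)\leq Ct^{\gamma_k+\eta}\quad(k=2,3),\qquad
\|\mathcal E(t)\|_q\leq Ct^{\gamma_2/2+\eta},
\]
uniformly in the initial state.
\end{prop}

\begin{proof}
The last bound follows from the first by Lemma \ref{Lem:compare}. We prove the first by induction on $n+w$, for all noise laws satisfying (A1) and (A2). These assumptions are preserved when coordinates are permuted or reflected. For $n=1$ we have $M_k=0$. Let $n\geq2$ and fix $0<\theta\leq1/5$.

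\emph{Step 1: reduction to smaller systems.} Let $\rho=r_w(x)$ be large and $1\leq u\leq\rho^{2-\theta}$. We claim that
\begin{equation}\label{Equa:local}
\E_xM_k(u)\leq Cu^{\gamma_k+\theta},\qquad \E_x\mathcal E(u)\leq Cu^{1/3}.
\end{equation}
We have $\rho\leq C(d_\V(0)+\max_{a\leq w}\min_ix_i^a)$, where the maximum is $0$ if $w=0$. So one of two cases occurs.

If $d_\V(0)\geq c\rho$, then in some coordinate there is a gap of length at least $c\rho/(n\sqrt d)$ between consecutive agents. Let the \emph{reduced system} consist of the two groups on either side of this gap, run separately. Otherwise all agents are at distance at least $c\rho$ from one wall. Let the reduced system be the one with this wall removed. In both cases the noises are unchanged, and the induction hypothesis applies to each part of the reduced system.

Let $G$ be the event that, up to time $u$, no agent of the reduced system or of its free system moves farther than $c'\rho$ from its initial state. For small $c'$ and large $\rho$, on $G$ these two systems coincide with $x$ and $X$ up to time $u$. By the induction hypothesis and Lemma \ref{Lem:compare}, the largest such displacement has $q$-norm at most $C\sqrt u\leq C\rho^{1-\theta/2}$ for every $q$. Markov's inequality with large $q$ gives $\PP(G^c)\leq C\rho^{-2}$.

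On $G$, both $M_k(u)$ and $\mathcal E(u)$ are at most the sum of the corresponding quantities for the parts. On $G^c$ they are at most $Cu$. This proves (\ref{Equa:local}). If $(n,w)=(2,0)$, the parts are single agents, and we get the better bound
\begin{equation}\label{Equa:localpair}
\E_xM_2(u)\leq C.
\end{equation}

\emph{Step 2: outward drift.} Let $\beta=\theta$ if $D+w\geq2$, and $\beta=1+\theta$ if $D+w=1$. In both cases $\beta(\beta+D+w-2)>0$. Fix a smooth function $\psi$ with compact support in $(0,\infty)$, such that $0\leq\psi(s)\leq\min\{s,2\}^\beta$ and $\psi(s)=s^\beta$ near $s=1$.

The function $f=\rho^\beta\psi(r_w/\rho)$ is admissible, because it is even in each $x_i^a$ with $a\leq w$. It satisfies $[f]_k\leq C\rho^{\beta-k}$. Let $m=\lfloor\rho^{2-\theta}\rfloor$. By (\ref{Equa:radial}), (\ref{Equa:local}) and Lemma \ref{Lem:drift}, there is a constant $\rho_0\geq1$ such that for $\rho>\rho_0$,
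\begin{equation}\label{Equa:gain}
\E_xf(x(m))-f(x)\geq c\rho^{\beta-\theta}-C\rho^{\beta-3\theta/2}\geq c/2 .
\end{equation}
We take $\rho_0$ so large that Step 1 applies for $\rho>\rho_0$.

\emph{Step 3: counting.} Since $M_k(t)\leq t$, we may assume that $\rho_*=t^{1/(2-\theta)}$ exceeds $\rho_0$. Let
\[
h=\min\{r_w,2\rho_*\}^\beta .
\]
Divide time into stages by stopping times $0=\tau_0<\tau_1<\cdots$, and write $\rho_{(l)}=r_w(x(\tau_l))$. If $\rho_{(l)}\leq\rho_0$, let $\tau_{l+1}$ be the next time at which $r_w>\rho_0+1$. Otherwise let $\tau_{l+1}=\tau_l+\lfloor\rho_{(l)}^{2-\theta}\rfloor$. Let $J$ be the first $l$ with $\rho_{(l)}>\rho_*$.

Each stage with $l<J$ increases $h$ by at least a positive constant in conditional mean. For stages of the first kind this holds by definition. For the second kind it follows from (\ref{Equa:gain}), since $h\geq f$ everywhere, with equality at the state where the stage begins. As $0\leq h\leq(2\rho_*)^\beta$, we obtain
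\[
\E\,J\leq C\rho_*^\beta .
\]

A stage of the first kind has bounded mean length by Lemma \ref{Lem:protocol}(ii). A stage of the second kind with $l<J$ has length at most $t$. By (\ref{Equa:local}), it adds at most $Ct^{\gamma_k+\theta}$ to $M_k$ in conditional mean. The same holds for the $t$ steps after $\tau_J$, because $t\leq\rho_{(J)}^{2-\theta}$. Hence
\[
\E_xM_k(t)\leq\E_xM_k(\tau_J+t)\leq C(1+\E\,J)\,t^{\gamma_k+\theta}.
\]
If $D+w\geq2$, this is at most $Ct^{\gamma_k+2\theta}$. If $D+w=1$, then $(n,d,w)=(2,1,0)$ and $M_3=0$. Using (\ref{Equa:localpair}) in place of (\ref{Equa:local}) gives
\[
\E_xM_2(t)\leq C(1+\E\,J)\leq Ct^{(1+\theta)/(2-\theta)}\leq Ct^{1/2+\theta}.
\]
Since $\theta$ can be arbitrarily small, the induction is complete.
\end{proof}

\begin{cor}\label{Cor:cube}
In the cube $[-L,L]^d$, we have $\|\mathcal E(u)\|_q\leq Cu^{1/3}$ for all $q\geq2$, all $1\leq u\leq L^{19/10}$ and all initial states.
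\end{cor}

\begin{proof}
Since $\mathcal E(u)\leq Cu$, we may assume that $L$ is large. For each $a$ choose $z^a\in[-L/2,L/2]$ at distance at least $L/(2n+2)$ from all $x_i^a(0)$. Group the agents by the signs of the coordinates of $x_i(0)-z$. Run each group separately in the cone bounded by the $d$ walls at the corresponding corner of the cube. Proposition \ref{Prop:count} applies to each group after a translation and reflections.

These systems and their free systems coincide with $x$ and $X$ until one of their agents moves by $L/(4n+4)$. Their displacements up to time $u$ have all moment norms of order at most $\sqrt u\leq L^{19/20}$. So this happens by time $u$ with probability at most $CL^{-2q}$. On that event use $\mathcal E(u)\leq Cu$.
\end{proof}

We now construct two test functions. The next lemma includes the case $L=\infty$, in which the space is $\R^d$ and $L^{-D}=0$.

\begin{lem}\label{Lem:test}
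Let $D\geq3$ and $1\leq L\leq\infty$. There are functions $F_+,F_-$ of the state and a constant $\rho_1$, independent of $L$, such that
\begin{equation}\label{Equa:Fsize}
c(1+r(x))^{2-D}\leq F_\pm(x)\leq C(1+r(x))^{2-D},
\end{equation}
and, whenever $r(x)>\rho_1$, the integer $m=\lfloor r(x)^{9/5}\rfloor$ satisfies $1\leq m\leq L^2$ and
\begin{align}
\E_xF_-(x(m))+\PP_x\{T\leq m\}&\leq F_-(x)+CmL^{-D},\label{Equa:super}\\
\E_xF_+(x(m))&\geq F_+(x)+cmL^{-D}.\label{Equa:sub}
\end{align}
\end{lem}

\begin{proof}
Choose a constant $A$ with $4(1+r(x))\leq AL$ for all states and all $L\geq1$. Fix a smooth nonincreasing function $\chi$ on $[0,\infty)$, with $\chi(v)=1-\frac12(v/A)^D$ on $[0,A]$ and $\chi=0$ on $[2A,\infty)$. With $\kappa=1/20$, put
\[
\phi_\pm(s)=\int_{\max\{s,1\}}^\infty u^{1-D}(1\pm u^{-\kappa})\chi(u/L)\,du .
\]
These functions are nonnegative and bounded, and $|\phi_\pm^{(k)}(s)|\leq Cs^{2-D-k}$ for $s>1$ and $0\leq k\leq3$. For $s>1$,
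\begin{equation}\label{Equa:laplace}
\phi_\pm''+\frac{D-1}s\phi_\pm'
=\pm\kappa s^{-D-\kappa}\chi(s/L)+(1\pm s^{-\kappa})\frac{s^{1-D}|\chi'(s/L)|}{L}.
\end{equation}
The last term lies in $[0,CL^{-D}]$. For the sign $+$ and $s\leq AL$, it is at least $cL^{-D}$.

We use the method of images. For $L<\infty$, let $\mathcal G$ be the group generated by the reflections of a single coordinate $x_i^a$, $i\geq2$, about $L$ or $-L$. For $L=\infty$ let $\mathcal G$ be trivial. Define
\[
F_\pm(x)=\sum_{g\in\mathcal G}\phi_\pm(r(gx)).
\]
We need three facts about such sums. First, at any point at most $C$ terms are nonzero, since agent $1$ is fixed and each other coordinate has a bounded number of images within distance $CL$ of it. Second, $r(gx)\geq r(x)$ for every state $x$. This follows from (\ref{Equa:rpairs}), because the map that folds $\R$ onto $[-L,L]$ is $1$-Lipschitz and undoes all the reflections.

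Third, the sum is invariant under the reflection of any one coordinate $x_i^a$ about $\pm L$. For $i\geq2$ this is clear. For $i=1$, note that $r$ is unchanged when the $a$th coordinates of all agents are reflected together. Reflecting $x_1^a$ therefore has the same effect on $r(gx)$ as composing $g$ with a fixed element of $\mathcal G$.

The first two facts give the upper bound in (\ref{Equa:Fsize}). For the lower bound, keep the term $g=\mathrm{id}$ and integrate only over $2(1+r(x))\leq u\leq4(1+r(x))$.

Let $\rho=r(x)$ be large. Since $\rho\leq AL$, we have $1\leq m\leq L^{19/10}$. Fix a smooth function $\omega$ with values in $[0,1]$, equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,\infty)$. Define $f_\pm$ as $F_\pm$, with $\phi_\pm(s)\omega(s/\rho)$ in place of $\phi_\pm(s)$. By the three facts, $f_\pm$ is admissible, $[f_\pm]_k\leq C\rho^{2-D-k}$, and $f_\pm=F_\pm$ at all states with $r\geq\rho/2$. By (\ref{Equa:radial}) and (\ref{Equa:laplace}),
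\[
\mathcal Lf_-(x)\leq-c\rho^{-D-\kappa}+CL^{-D},\qquad
\mathcal Lf_+(x)\geq c\rho^{-D-\kappa}+cL^{-D}.
\]

We have $\|\mathcal E(m)\|_q\leq Cm^{1/3}$ for all $q$, by Corollary \ref{Cor:cube} or, for $L=\infty$, by Proposition \ref{Prop:count}. Together with the bound on $\mathcal W$ and Markov's inequality, this gives
\[
\PP_x\{r(x(s))<\rho/2\text{ for some }s\leq m\}\leq C\rho^{-D}.
\]
For large $\rho$ this event contains $\{T\leq m\}$. Lemma \ref{Lem:drift} with $\theta=1/5$ now yields
\[
\E_xF_\pm(x(m))-F_\pm(x)=m\mathcal Lf_\pm(x)+O(\rho^{2-D-3/10}).
\]
The term $m\rho^{-D-\kappa}$ has order $\rho^{2-D-1/4}$. For large $\rho$ it absorbs both this error and $\PP_x\{T\leq m\}$, which proves (\ref{Equa:super}) and (\ref{Equa:sub}).
\end{proof}

\emph{Proof of Theorem \ref{Thm:bounded}:}
Let $t_0=0$, and let $t_{l+1}=t_l+\lfloor r(x(t_l))^{9/5}\rfloor$ as long as $r(x(t_l))>\rho_1$. Define
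\begin{equation}\label{Equa:skeleton}
\begin{gathered}
J_+=\inf\{l:r(x(t_l))\leq\rho_1\},\qquad J_-=J_+\wedge\inf\{l:T\leq t_l\},\\
U_l=F_-(x(t_l))+\mathbf 1_{\{T\leq t_l\}}.
\end{gathered}
\end{equation}
By (\ref{Equa:Fsize}), the $U_l$ are bounded, and there is a constant $c_1>0$ with $U_{J_-}\geq c_1$ on $\{J_-<\infty\}$. Choose $R_0>1$ so large that $d_\V(0)\geq R_0$ implies $U_0\leq c_1/2$.

For the lower bound we may assume $\E\,T<\infty$, so that $J_-<\infty$ a.s. Summing (\ref{Equa:super}) over $l<J_-$ gives
\[
c_1\leq\E\,U_{J_-}\leq c_1/2+CL^{-D}\,\E\,t_{J_-}.
\]
Since $t_{J_-}\leq T+L^2$, we get $\E\,T\geq cL^D-L^2$. As $D\geq3$, this is at least $cL^D/2$ for large $L$.

For the upper bound, sum (\ref{Equa:sub}) over $l<J_+$. Since $F_+$ is bounded, $\E\,t_{J_+}\leq CL^D$ from every state. At time $t_{J_+}$ the diameter is at most a constant. Under (A3), Lemma \ref{Lem:protocol}(iii) then gives quasi-synchronization within $K$ more steps with probability at least $p$. Repeating after each failure, we obtain $\E\,T\leq(CL^D+K)/p$. Finally, $L=1/\epsilon$.\hfill$\Box$

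\subsection{Case of unbounded space}

Without walls, nothing returns a dispersed population to a small region. The next theorem describes the long-time behavior of every subgroup.

\begin{thm}\label{Thm:unbounded}
Consider the model (\ref{Model:unbounded}) under (A1) and (A2), with any $n\geq2$ and any initial state.
\begin{itemize}
\item[(a)] Almost surely, for every $i\in\V$ and $\eta>0$, as $t\to\infty$,
\[
\Big\|x_i(t)-x_i(0)-\sum_{s=1}^t\xi_i(s)\Big\|=
\begin{cases}O(t^{1/4+\eta}),&d=1,\\ O(t^\eta),&d=2,\\ O(1),&d\geq3.\end{cases}
\]
\item[(b)] If $S\subset\V$ and $(|S|-1)d\geq3$, then $\log d_S(t)/\log t\to1/2$ a.s.
\item[(c)] If $S\subset\V$, $1\leq(|S|-1)d\leq2$ and (A3) holds, then a.s.\ $d_S(t)\leq\epsilon$ infinitely often.
\item[(d)] If $D=(n-1)d\geq3$ and $d_\V(0)=R\epsilon$ with $R>1$, then
\[
\PP\{T<\infty\}<1\qquad\text{and}\qquad\PP\{T<\infty\}\leq CR^{2-D}.
\]
If (A3) also holds, then $\PP\{T<\infty\}\geq cR^{2-D}$.
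\end{itemize}
\end{thm}

\begin{rem}
A component has diameter at most $(n-1)\epsilon$. So by (b), all components eventually have at most $1+\lfloor2/d\rfloor$ agents, even if the population starts in exact consensus. Under (A1)--(A3), parts (b) and (c) give
\[
\limsup_{t\to\infty}\ (\text{size of the largest component at time }t)=\min\{n,1+\lfloor2/d\rfloor\}\quad\text{a.s.}
\]
Under the same assumptions, (c) and (d) show that $T<\infty$ a.s.\ from every initial state exactly when $(n,d)$ is $(2,1)$, $(3,1)$ or $(2,2)$. For amplitude at most $\epsilon/2$, the corresponding statement in \cite{Su2025} covers all $n$ in dimensions one and two.
\end{rem}

We use two known facts about random walks.

\begin{lem}[\cite{Kallenberg2002,Kesten1978}]\label{Lem:walk}
Let $Z(t)$ be a random walk in $\R^k$ whose i.i.d.\ steps have zero mean and a finite nonsingular covariance matrix. If $k\leq2$, then $\liminf_{t\to\infty}\|Z(t)-Z(0)\|=0$ a.s. If $k\geq3$, then $t^{-\alpha}\|Z(t)\|\to\infty$ a.s.\ for every $\alpha<1/2$.
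\end{lem}

\emph{Proof of Theorem \ref{Thm:unbounded}:}
Again scale to $\epsilon=1$. The free system is now $X_i(t)=x_i(0)+\sum_{s\leq t}\zeta_i(s)$.

(i) We prove (a) and (b). Proposition \ref{Prop:count} with $w=0$, Markov's inequality with large $q$ and the Borel-Cantelli lemma give
\begin{equation}\label{Equa:as}
\mathcal E(t)=O(t^{\gamma_2/2+\eta})\quad\text{a.s., for every }\eta>0.
\end{equation}
This is (a) for $d=1,2$. Fix $j\in S$. The vector $(X_i(t)-X_j(t))_{i\in S\setminus\{j\}}$ is a random walk in dimension $(|S|-1)d$ with zero mean and nonsingular covariance. If this dimension is at least $3$, its norm is $t^{1/2+o(1)}$ a.s., by Lemma \ref{Lem:walk} and the law of the iterated logarithm. With (\ref{Equa:as}) this proves (b). For $d\geq3$, part (b) applies to every pair. Averaging then moves the agents only finitely often, which gives the last case of (a).

(ii) We prove (c). If $d=1$ and $n\geq3$, every pair lies in a triple. So we may assume that $(|S|-1)d=2$ or $S=\V$. In either case (b) applies to $S\cup\{j\}$ for every $j\notin S$.

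Let $r_S$ be the function $r$ formed from the agents of $S$, and write $r_S(t)=r_S(x(t))$. Say that there is \emph{contact} at time $s$ if some agent of $S$ has a neighbor outside $S$. Call $s$ \emph{good} if
\[
d_S(s)\leq1,\qquad\text{or}\qquad r_S(s)\leq s^{2/5}\text{ and there is contact at time }s.
\]
By (b), the second alternative occurs only finitely often. It thus suffices to show that there are infinitely many good times.

Let $\phi(s)=\log s-s^{-1/2}$ for $s\geq3$, and $\phi(s)=\phi(3)>0$ for $s<3$. This function is nondecreasing. Since $(|S|-1)d\leq2$, formula (\ref{Equa:radial}) gives $\mathcal L[\phi(r_S)]\leq-\frac18r_S^{-5/2}$ for $r_S>3$. Let $y$ be a configuration with $\rho=r_S(y)$ large. Use Taylor's formula on the event $r_S(\zeta(1))\leq\rho/2$, and the moment assumption on its complement. This gives
\[
\E\,\phi\big(r_S(y+\zeta(1))\big)\leq\phi(\rho)-\tfrac18\rho^{-5/2}+C\rho^{-3}\leq\phi(\rho).
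\]
If $r_S$ is large and there is no contact, the components in $S$ have at most two agents, because $|S|\leq3$. Replacing a pair by its midpoint does not increase $r_S$, and lowers it by at most a constant. Hence there is a constant $\rho_2$ such that $\phi(r_S(s))$ is a supermartingale as long as $r_S(s)>\rho_2$ and there is no contact.

Let $t$ be large and suppose $r_S(t)\leq t^{1/3}$. Let $\tau\geq t$ be the first time at which $r_S\leq\rho_2$, or $r_S>t^{2/5}$, or there is contact. Until contact, $S$ evolves as a system of its own, so $\tau<\infty$ a.s.\ by Lemma \ref{Lem:protocol}(ii). Optional stopping gives
\[
\PP\{r_S(\tau)>t^{2/5}\mid\mathcal F_t\}\leq\frac{\phi(t^{1/3})}{\phi(t^{2/5})}\leq\frac67 .
\]
On the complementary event, either $\tau$ is good or $r_S(\tau)\leq\rho_2$. In the latter case apply Lemma \ref{Lem:protocol}(iii) to $S$. With conditional probability at least $p$, the next $K$ noises would synchronize $S$ in isolation while keeping its diameter bounded by a constant. Then either $S$ is synchronized in the true system, or a first contact occurs while $r_S\leq C\leq t^{2/5}$. Both outcomes give a good time.

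Let $B_t$ be the event that some $s\geq t$ is good. We have shown that, for large $t$,
\[
\PP(B_t\mid\mathcal F_t)\geq p/7\qquad\text{on }\{r_S(t)\leq t^{1/3}\}.
\]
By Lemma \ref{Lem:walk} and (\ref{Equa:as}), a.s.\ $r_S(t)\leq t^{1/3}$ for infinitely many $t$. Fix $u$. Since $B_t\subset B_u$ for $t\geq u$, we get $\limsup_t\PP(B_u\mid\mathcal F_t)\geq p/7$ a.s. L\'evy's zero-one law gives $\PP(B_u)=1$. As $u$ is arbitrary, (c) follows.

(iii) We prove (d). Use Lemma \ref{Lem:test} with $L=\infty$ and the notation (\ref{Equa:skeleton}). By (\ref{Equa:super}), $U_{l\wedge J_-}$ is a nonnegative supermartingale. Therefore
\[
\PP\{T<\infty\}\leq\PP\{J_-<\infty\}\leq U_0/c_1\leq CR^{2-D}.
\]
Choose $K$ so large that this bound is at most $1/2$ for every diameter above $K$. By Lemma \ref{Lem:protocol}(i), with positive probability $T>K$ and $d_\V(K)>K$. The Markov property then gives $\PP\{T=\infty\}>0$.

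By (\ref{Equa:sub}), $F_+(x(t_{l\wedge J_+}))$ is a bounded submartingale. On $\{J_+=\infty\}$ it tends to $0$, by (b) with $S=\V$ and (\ref{Equa:Fsize}). Hence
\[
cR^{2-D}\leq F_+(x(0))\leq C\,\PP\{J_+<\infty\}.
\]
Under (A3), Lemma \ref{Lem:protocol}(iii) gives $\PP\{T<\infty\}\geq p\,\PP\{J_+<\infty\}$, which is the required lower bound.\hfill$\Box$

\begin{rem}
The exponent $1/4$ in (a) cannot be lowered in general. Take $n=2$, $d=1$, $\epsilon=1$, $x_1(0)=x_2(0)$ and noise uniform on $[-1,1]$. The difference $x_1-x_2$ cannot jump over $[-1,1]$, and it restarts after each meeting. The gaps between meetings are therefore i.i.d., with the tail $O(t^{-1/2})$ of a random walk passage time. So a.s.\ the $l$th meeting occurs by time $l^{2+o(1)}$. The moves of agent $1$ at the meetings after time $0$ are i.i.d., symmetric and nondegenerate. By the law of the iterated logarithm, the sum of the first $l$ of them exceeds $\sqrt l$ infinitely often. The left side of (a) thus exceeds $t^{1/4-\eta}$ infinitely often.

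Assumption (A3) cannot simply be dropped from (c). With two agents on the line, noise $\pm2\epsilon$ and initial distance $2\epsilon$, the difference stays in $2\epsilon+4\epsilon\mathbb Z$ and the agents never meet.
\end{rem}

\section{Discussion and Conclusions}\label{Section:conclusions}

The amplitude bound $\epsilon/2$ in \cite{Su2025} is the exact limit of their classification in unbounded space. Below it, an isolated group of mutual neighbors never breaks, and groups can merge two at a time. Under (A1) and (A2), averaging has no effect at the diffusive scale, and all $n$ agents must meet at once. The dimension $d$ is then replaced by $(n-1)d$. This number fixes the exponent of the synchronization probability in unbounded space and of the mean synchronization time in the cube. The change is abrupt. For four or more agents on the line, mixing a centered noise of amplitude at most $\epsilon/2$ with an arbitrarily small proportion of Gaussian noise already destroys almost sure quasi-synchronization.

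The results concern a fixed population and a fixed noise law. We have not estimated how the constants depend on $n$ or on the amount by which the threshold is exceeded. A large group under barely supercritical noise may survive for a long time before it dissolves. In the cube, the reflection argument uses uncorrelated noise coordinates, and the order of $\E\,T$ for correlated coordinates is left open.

\end{document}
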